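# Improved Makespan Bounds for Window-Based Greedy Contention Management, with and without Look-Ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

We study windows of $M$ threads with $N$ unit-time transactions each, where every transaction conflicts with at most $C$ others and the conflict graph is otherwise arbitrary. Sharma, Estrade and Busch scheduled such windows in $O(C+N\log(MN))$ steps. We improve this bound in two settings.

If the whole conflict graph is known in advance, a greedy schedule of length $2^{O(\log^*M)}(C+N)$ can be computed in expected polynomial time. For every fixed $k$, so can one of length $O(C+N+\min\{C,N\}\log^{(k)}M)$, where $\log^{(k)}$ is the $k$-fold logarithm.

With no knowledge of the conflict graph, we obtain length $O(C+N\log\min\{C,N\}+\sqrt{CN\log M}+\log M)$ with high probability. The square-root term is necessary: when $32\max\{C/N,N/C\}\le\log M\le CN/2$, every randomized scheduler that cannot see future transactions needs $\Omega(\sqrt{CN\log M})$ steps on some window.

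**Keywords:** transactional memory, contention managers, greedy scheduling, execution window, lower bounds.

## 1 Introduction

In a transactional memory system, two transactions conflict when they access a common object and at least one of them writes it. A contention manager decides which of them proceeds. Since a thread issues its next transaction only after the previous one commits, each decision also affects which transactions meet later.

Sharma, Estrade and Busch [1] modelled this by an $M\times N$ *execution window*, in which each transaction has at most $C$ conflicts. Their main theorem says that Algorithm Offline-Greedy, which sees the conflicts among the currently pending transactions, finishes in $O(C+N\log(MN))$ steps with high probability. Their Algorithm Online-Greedy only compares priorities, and needs $O(C\log(MN)+N\log^2(MN))$ steps. The evident worst-case lower bound is $\Omega(C+N)$.

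Both algorithms give each thread a random initial delay and each transaction a time frame long enough for the worst congestion anywhere in the window. In packet routing, the resulting logarithm can be removed by averaging congestion over longer frames. That does not work here, because a transaction may conflict with many consecutive transactions of one thread, and these all move together.

**Contributions:** All results are for unit-time transactions and a conflict graph fixed before the execution.

1. Algorithm Offline-Cluster is given the whole conflict graph. For every $k\ge1$ it computes, in expected polynomial time, a greedy schedule of length
$$2^{O(k)}\bigl(C+N+\min\{C,N\}\log^{(k)}M\bigr)$$
(Theorem 4.9). For fixed $k$, this is the optimal $O(C+N)$ whenever $C$ and $N$ differ by a factor of at least $\log^{(k)}M$, in either direction. For $k=\log^*M$ it is $2^{O(\log^*M)}(C+N)$.

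2. Algorithm Online-Restart uses no more information than Online-Greedy. With high probability its makespan is
$$O\bigl(C+N\log\min\{C,N\}+\sqrt{CN\log M}+\log M\bigr)$$
(Theorem 5.2). This always saves a factor $\log(MN)$ over the online bound of [1]. It is never worse than the offline bound of [1], and it is asymptotically better when, for example, $C=N=M^{o(1)}$ and $N\to\infty$. The value of $C$ need not be known.

3. If $32\max\{C/N,N/C\}\le\log M\le CN/2$, every scheduler without look-ahead needs $\Omega(\sqrt{CN\log M})$ steps on some window (Theorem 7.1). Hence Online-Restart is optimal in a range of parameters. For instance, if $C=N$ and $\sqrt{2\log M}\le N\le2^{\sqrt{\log M}}$, the best worst-case makespan without look-ahead is $\Theta(N\sqrt{\log M})$.

The first result assumes more information than Offline-Greedy uses. The third shows that it cannot be obtained without look-ahead.

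**Outline of Paper:** Section 2 reviews earlier work and Section 3 fixes the model. Sections 4, 5 and 6 contain the offline, online and adaptive algorithms. Section 7 proves the lower bound, and Section 8 lists what remains open.

## 2 Related Work

Guerraoui *et al.* [3] and Attiya *et al.* [4] bounded the competitive ratio of greedy contention managers in terms of the number of shared objects, for one transaction per thread. Schneider and Wattenhofer [5] analyzed random priorities in terms of the conflict degree. Windows were introduced in [1], and the journal version [2] has the same makespan bounds. The conclusion of [1] proposes inserting random delays during the execution. Our online algorithm follows that proposal.

Leighton *et al.* [6] proved that packets on edge-simple paths can be routed in time linear in congestion plus dilation. In our terms, this gives $O(C+N)$ when the conflict graph is a disjoint union of cliques, each meeting every thread at most once. Rabani and Tardos [7] and Ostrovsky and Rabani [8] gave nearly optimal distributed algorithms for that case.

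Unrestricted disjoint cliques correspond to job shops with unit operations, or preemptive job shops; see Goldberg *et al.* [9]. For these, Bansal *et al.* [10] obtained the ratio $O(\log m/\log\log m)$ on $m$ machines. Feige and Scheideler [11] obtained a doubly logarithmic overhead for preemptive job shops in which no job returns to a machine. These results do not address general conflict graphs.

We borrow several ideas. Our basic subroutine is a discrete analogue, for conflict graphs, of a preemptive last-come-first-served queueing network with a product-form stationary distribution (see Kelly [12]). Its states are Viennot's heaps of pieces [13]. We decompose them in the manner of Lalonde [14], count them by trees as Moser and Tardos do [15], and sample them by the polymer dynamics of Chen *et al.* [16].

Solving small leftover components separately goes back to Beck [17], and hierarchies of ever rarer faults appear in the work of Gács [18]. Counting paths of decreasing random rank is a standard device, used for example by Nguyen and Onak [19].

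## 3 Execution Window Model

A window has $M\ge2$ threads, each a sequence of at most $N$ transactions. Its *conflict graph* has the transactions as vertices and has degree at most $C$. Here $C$ and $N$ are positive integers. Conflicts within a thread have no effect, and we ignore them.

A transaction is *pending* if it has not committed but all its predecessors in the thread have. In each step, a set of pairwise non-conflicting pending transactions commits. The *makespan*, or length, of a schedule is the step of the last commit. If $C<MN$, some window needs $\max\{C,N\}$ steps: take full threads and let $C+1$ transactions write the same object.

Our algorithms are *greedy* in the sense of [1]: every pending transaction attempts to commit in every step. Conflicts are decided by priorities. We assume only that a pending transaction commits if it beats all pending transactions that conflict with it. Further commits, for example up to a maximal independent set, do no harm.

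A scheduler has *no look-ahead* if its decisions depend only on $M,N,C$, its random bits, and the transactions that are committed or pending, with their conflicts. All algorithms of [1] are of this kind.

We write $\log y=\max\{1,\log_2y\}$. Its $k$-fold iterate is $\log^{(k)}$, and $\log^*M$ is the least $k\ge1$ with $\log^{(k)}M=1$.

**Partial Schedules:** A *partial schedule* schedules some of the threads completely and omits the others, which are said to *fail*. Partial schedules for disjoint sets of threads can be run one after another.

**Timed Windows:** As an auxiliary notion, we let a transaction $v$ have an integer *duration* $\ell(v)\ge1$, provided that conflicting transactions have equal durations. A schedule then gives $v$ an interval of $\ell(v)$ steps. The intervals of a thread must be disjoint and in order, and those of conflicting transactions must be disjoint. The *load* of $v$ is the total duration of its neighbors.

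## 4 Offline Algorithm

Algorithm Offline-Cluster starts from a partial scheduler under which few threads fail, and improves it repeatedly. In an improvement, the failed threads are gathered into small clusters with few conflicts between them. Each cluster is scheduled on its own and then treated as a single thread. These new threads have low load, so they can run together with an exponentially smaller failure probability. Each improvement multiplies the length by a constant.

> **Algorithm 1: Offline-Cluster**
>
> *Input:* a window with its conflict graph, and an integer $1\le k\le\log^*M$.
>
> 1. Set $K=k+2$ and $x=\max\{32,K,\lceil\log^{(k+1)}M\rceil\}$. Take the partial scheduler of Lemma 4.7.
> 2. While $x<M$, improve the scheduler by Lemma 4.8 and replace $x$ by $2^x$.
> 3. Run the resulting scheduler repeatedly until it produces a schedule in which no thread fails.
> 4. Execute greedily, giving priority to the transaction with the earlier planned step.

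All partial schedules come from the following subroutine.

**Subroutine Stack.** The input is a timed window and an integer $D$ that bounds every load and the total duration of every thread.

Give each thread a directed cycle of *positions*. It consists of $2\ell(v)$ *working* positions for each transaction $v$, in order, followed by $I=2^{11}D$ *idle* positions. Two working positions are adjacent if their transactions conflict. Thus a thread has at most $2D$ working positions, and a position has at most $2D$ neighbors.

A *state* consists of one position for each thread and an acyclic orientation of the edges among these positions. A thread is *free* if no edge points away from its position. In particular, idle threads are free.

On its *turn*, a free thread advances one position, and all edges at its new position are oriented toward it. A thread that is not free does nothing. A *sweep* gives one turn to each thread, in order of index.

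The subroutine simulates $4I$ sweeps from a uniformly random state. A thread succeeds if it makes a complete pass from its last idle position to its first idle position. In the first such pass, let $t_v$ be the sweep in which it moves from the $\ell(v)$-th to the $(\ell(v)+1)$-th position of $v$. Transaction $v$ receives the steps $t_v,\dots,t_v+\ell(v)-1$.

### 4.1 Analysis of Offline Algorithm

We begin with the subroutine.

**Lemma 4.1.**

(a) *A sweep permutes the states.*

(b) *For any set $A$ of threads, all of $A$ is working in a uniform state with probability at most $(e/128)^{|A|}$.*

(c) *A uniform state can be sampled, up to total variation error $\varepsilon$, in time polynomial in $M$, $D$ and $\log(1/\varepsilon)$.*

**Proof.** (a) A state in which thread $i$ is free is specified by an arbitrary position of $i$ and an arbitrary state of the other threads. The turn of $i$ shifts the former cyclically and keeps the latter. It fixes all states in which $i$ is not free. So each turn is a permutation.

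(b) A *heap* is a set of working positions, at most one per thread, with an acyclic orientation of the edges among them. In a uniform state, a heap $H$ occurs with probability proportional to $I^{-|H|}$. The *root* of a nonempty heap is its position of least thread index. A *pyramid* is a nonempty heap in which every position can be reached from the root by a directed path.

Given a heap, remove the pyramid of all positions reachable from its root, and repeat. This gives a family of pyramids on disjoint sets of threads. Every edge between two of them points into the one whose root has the smaller index. Conversely, this rule turns any such family into a heap with that decomposition. Hence a family $\mathcal F$ occurs with probability proportional to $\prod_{U\in\mathcal F}I^{-|U|}$. Deleting prescribed pyramids is injective, so any prescribed pyramids are all present with probability at most $\prod I^{-|U|}$.

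Next we count pyramids. The *depth* of a position is the length of a longest directed path to it from the root. Join each other position to its first in-neighbor of depth one less. The resulting tree determines the root and the depths. It therefore determines the pyramid, since edges point toward greater depth.

A tree on $n$ positions that meets a given thread can be encoded by a position of that thread, a depth-first traversal of $2(n-1)$ bits, and $n-1$ choices of a neighbor. So the number of pyramids of size $n$ meeting that thread is at most
$$2D(8D)^{n-1}\le(8D)^n.\tag{1}$$

If all of $A$ is working, the pyramids meeting $A$ have total size at least $|A|$. Since $I=128\cdot16D$, the probability of this is at most
$$128^{-|A|}\prod_{U\text{ meets }A}\bigl(1+(16D)^{-|U|}\bigr)\le128^{-|A|}\exp\Bigl(|A|\sum_{n\ge1}2^{-n}\Bigr)=(e/128)^{|A|}.$$

(c) It suffices to sample $\mathcal F$, since the idle positions are then independent and uniform. Use the following Markov chain. Pick a uniform thread $i$. With probability $1/2$, delete the pyramid rooted in $i$, if there is one. Otherwise propose at most one pyramid rooted in $i$, choosing $U$ with probability $I^{-|U|}$, and add it if its threads are unused.

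To make the proposal, choose $n\le M$ with probability $2D(8D)^{n-1}I^{-n}$, choose a uniform code of that size, and check whether it is the canonical code of a pyramid rooted in $i$. The chain satisfies detailed balance for the required distribution.

We use path coupling [20]: if a coupling contracts the expected distance of adjacent states by a factor $1-\gamma$ in an integer-valued path metric, then the error after $t$ steps is at most $(1-\gamma)^t$ times the diameter. Let $\mathcal F$ and $\mathcal F\cup\{U\}$ be at distance $|U|$, so that the diameter is at most $2M$.

Make the same choices in both states. They coalesce with probability at least $1/(2M)$. Their distance grows only when a pyramid sharing a thread with $U$ is proposed. By (1), the expected growth is at most $\frac{|U|}{2M}\sum_nn\,256^{-n}\le\frac{|U|}{4M}$. So we may take $\gamma=1/(4M)$. ∎

**Lemma 4.2.** *Subroutine Stack returns a valid partial schedule of length at most $2^{13}D$. For any set $A$ of threads, all of $A$ fails with probability at most $e^{-|A|}$.*

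**Proof.** A thread moves at most once per sweep. It is therefore inside $v$ throughout every sweep $t$ with $|t-t_v|<\ell(v)$. So the intervals of a thread are disjoint, in order, and end by step $4I=2^{13}D$.

Suppose that $u$ and $v$ conflict and their intervals overlap. Their durations are equal, so both threads are inside these transactions throughout the sweeps from $t_u$ to $t_v$, inclusive. Say that the edge between them points from $u$ to $v$ at the start of this period. Moves within $v$ preserve this orientation, so the thread of $u$ cannot move during the period. But it moves in sweep $t_u$, a contradiction.

Any $2I$ moves of a thread include a complete pass, and a thread that is idle at the start of a sweep moves in that sweep. So a failing thread is working at the start of more than half of the sweeps.

Let $Y_t$ count the threads of $A$ that are working at the start of sweep $t$, and put $q=e/128$. By Lemma 4.1(a), the state at that time is uniform. By Lemma 4.1(b),
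$$\mathbf E\bigl[q^{-Y_t}\bigr]=\sum_{A'\subseteq A}(q^{-1}-1)^{|A'|}\Pr(\text{all of }A'\text{ is working})\le2^{|A|}.$$
If all of $A$ fails, then by convexity the average of $q^{-Y_t}$ over the sweeps is at least $q^{-|A|/2}$. By Markov's inequality, this has probability at most $(2\sqrt q)^{|A|}\le e^{-|A|}$. ∎

When loads are low, failures can be made much less likely.

**Lemma 4.3.** *Let $S,H$ be positive integers. Consider a timed window whose durations and loads are at most $H$ and whose threads have total duration at most $SH$. It has a random partial schedule of length at most $2^{17}SH$ in which, for every $A$, all of $A$ fails with probability at most $e^{-S|A|}$.*

**Proof.** Cut each thread into segments, ending a segment as soon as its duration reaches $H$. There are at most $S$ segments, each of duration less than $2H$. In each of $7S$ rounds, apply Stack with $D=2H$ to the first unscheduled segments of the unfinished threads.

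A thread that remains unfinished has failed in at least $6S$ rounds. Fix these rounds for each thread of $A$, and apply Lemma 4.2 round by round. The union bound gives $(2^{7S}e^{-6S})^{|A|}\le e^{-S|A|}$. ∎

Once threads are clustered they fail together, so we need a measure of sparsity that allows this.

**Definition 1 (sparse family).** A *group* is a nonempty set of threads. A random family $\mathcal P$ of disjoint groups *has weights* $w$ if
$$\Pr(B_1,\dots,B_r\in\mathcal P)\le\prod_jw(B_j)$$
for all disjoint groups $B_1,\dots,B_r$. Put
$$w_x(B)=w(B)e^{|B|/x},\qquad\|w\|_x=\max_i\sum_{B\ni i}w_x(B).$$
The family is *$x$-sparse* if it has weights with $\|w\|_x\le x^{-30}$.

An *$(L,x)$-scheduler* takes any set of threads of the window. It returns a partial schedule for them of length at most $L$, together with an $x$-sparse family whose union is the set of failed threads. In particular, each thread fails with probability at most $x^{-30}$.

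We form new groups by removing old ones in batches. A *record* $\rho$ is a nonempty labelled collection of disjoint groups, and its *support* is their union. A *removal procedure* removes records from $\mathcal P$, using each group at most once.

The procedure has *factors* $\kappa(\rho)$, fixed in advance, if the following holds conditionally on everything that precedes it: any prescribed records with disjoint supports are all removed with probability at most $\prod\kappa(\rho)$. Its *$x$-cost* is
$$\max_i\sum_{\rho:\ i\in\operatorname{supp}\rho}\kappa(\rho)\prod_{B\in\rho}w_x(B).$$
The cost does not increase with $x$.

**Lemma 4.4.** *Let $\mathcal P$ have weights $w$, and apply several removal procedures in succession. The supports of the removed records have weights $w'$ such that, for every $x$, $\|w'\|_x$ is at most the sum of the $x$-costs.*

**Proof.** Let $w'(B')$ be the sum of $\kappa(\rho)\prod_{B\in\rho}w(B)$ over the records, of all the procedures, with support $B'$. Given disjoint supports, choose a record for each. The groups of these records are disjoint, so they all lie in $\mathcal P$ with probability at most $\prod w(B)$. Conditioning on one procedure after another contributes $\prod\kappa(\rho)$. Summing over the choices shows that $w'$ are weights. The norm bound holds because sizes add over disjoint groups. ∎

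To verify factors we use the following observation, which follows by induction after conditioning on the history up to the first trial.

> $(*)$ Suppose that each of several events can be realized only at one random choice of a process, its *trial*, which is recognizable from the past. Suppose that event $j$ has conditional probability at most $p_j$ at its trial, and that no choice realizes two of the events. Then all of them occur with probability at most $\prod p_j$.

Fix a positive integer $K$. Call an integer $x\ge\max\{32,K\}$ *admissible* if the sequence $y_1=x$, $y_{j+1}=2^{y_j}$ has $y_K\ge M$. If $x$ is admissible, so is $2^x$.

The first removal procedure controls the degrees of individual transactions.

**Lemma 4.5 (pruning).** *Let $x$ be admissible. Suppose that groups have at most $s$ threads, that $\|w\|_x\le\delta$, and that $\Delta\ge16\delta(C+sN)$. There is a removal procedure of $x$-cost at most $e^{-x^2}$ after which the following holds.*

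*Let $U$ be any set of remaining transactions with at most $\Delta/(2x^2)$ in each group. Then $U$ can be split into $K$ classes so that each member has at most $\Delta$ neighbors in its class outside its own group.*

**Proof.** Put $m_j=\Delta/(2y_j^2)$, and let $d_B(v)$ be the number of neighbors of $v$ in group $B$. Call $v$ *$j$-heavy* if
$$\sum_B\min\{d_B(v),m_j\}>\Delta,$$
where the sum is over the remaining groups other than that of $v$. If $y_j\ge M$, no transaction is $j$-heavy. In particular, none is $K$-heavy.

*The procedure.* While some group $B_0$ has more than $m_{j+1}$ transactions that are $j$-heavy, for some $j$, select such a pair $(j,B_0)$ by a fixed rule. Choose one of these transactions $v$ uniformly. Then choose $t=y_j^2$ further groups $B_1,\dots,B_t$ without replacement, with probabilities proportional to $\min\{d_B(v),m_j\}$. Remove the record $(j,v,B_0,\dots,B_t)$.

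Since $tm_j=\Delta/2$, the unchosen terms always sum to more than $\Delta/2$. A group is selected as $B_0$ at most once, so $(*)$ gives the factors
$$\kappa=\frac1{m_{j+1}}\prod_{a=1}^t\frac{2d_{B_a}(v)}\Delta.$$

*The cost.* For each $v$ we have $\sum_Bw_x(B)\,2d_B(v)/\Delta\le\alpha$, where $\alpha=2C\delta/\Delta\le1/8$. Fix $j$ and a thread $i$. The records with $i\in B_0$ contribute at most $\delta sN\alpha^t/m_{j+1}$.

Now let $i\in B_a$ for a fixed $a\ge1$. Sum in turn over the other $t-1$ chosen groups, over $B_0$ containing $v$, over $v$, and over $B_a\ni i$. Since $\sum_vd_{B_a}(v)\le sNC$, the contribution is at most
$$\frac1{m_{j+1}}\cdot\alpha^{t-1}\cdot\delta\cdot\frac{2sNC}\Delta\cdot\delta=\frac{\delta sN\alpha^t}{m_{j+1}}.$$
Also $\delta sN/m_{j+1}\le y_{j+1}^2=4^{y_j}$. As $y_j\ge32$, the cost is at most
$$\sum_j(y_j^2+1)\,4^{y_j}8^{-y_j^2}\le\sum_je^{-2y_j^2}\le e^{-x^2}.$$

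*The classes.* After termination, put $U_1=U$ and let $U_{j+1}$ consist of the $j$-heavy members of $U_j$. Then $U_{K+1}$ is empty, and every group has at most $m_j$ members of $U_j$. So a transaction $v\in U_j\setminus U_{j+1}$ has at most $\sum_B\min\{d_B(v),m_j\}\le\Delta$ neighbors in $U_j$ outside its group. Take the classes $U_j\setminus U_{j+1}$. ∎

The second removal procedure builds the clusters.

**Lemma 4.6 (clustering).** *Let $x\ge32$ be an integer and let $L\ge C+N$. Suppose that groups have at most $x^4$ threads and that $\|w\|_x\le x^{-30}$. There is a removal procedure of $x$-cost at most $e^{-x^2}$ that partitions the remaining groups into clusters. Each cluster has fewer than $x^2$ groups, and at most $\Gamma=L^2/(2x^{22})$ conflict edges to the other clusters.*

**Proof.** Start with each group as a cluster. While some cluster has more than $\Gamma$ edges to the other remaining clusters, select one such cluster by a fixed rule. Choose one of these edges uniformly and merge the two clusters that it joins. The chosen edges form a tree on the groups of each cluster. When a cluster has $x^2$ or more groups, remove it as a record labelled by its tree.

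Let $c(B,B')$ count the conflict edges between groups $B$ and $B'$. A group lies in the selected cluster at most $x^2$ times, since its cluster grows each time. So a tree edge $BB'$ arises on the $a$-th such occasion for $B$, or on the $a$-th for $B'$, for some $a\le x^2$. On each occasion its conditional probability is at most $c(B,B')/\Gamma$. Fixing an occasion for every tree edge and applying $(*)$ gives the factors
$$\kappa=\prod_{BB'\text{ in the tree}}\frac{2x^2c(B,B')}\Gamma.$$

At most $x^4NC\le x^4L^2$ edges leave a group $B$. Hence
$$\sum_{B'}w_x(B')\frac{2x^2c(B,B')}\Gamma\le x^{-30}\cdot x^4L^2\cdot\frac{2x^2}\Gamma=\frac4{x^2}.$$
Root the tree at the group containing a given thread. There are at most $4^{n-1}$ shapes of rooted trees on $n$ vertices. Summing over the groups from the leaves to the root bounds the cost by
$$x^{-30}\sum_{n\ge x^2}(16/x^2)^{n-1}\le e^{-x^2}.\qquad∎$$

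We can now construct the initial scheduler.

**Lemma 4.7.** *For admissible $x$ there is an $(L,x)$-scheduler with*
$$C+N\le L=O\bigl(K(C+N+x^4\min\{C,N\})\bigr).$$

**Proof.** If $C\le N$, apply Lemma 4.3 with unit durations, $S=x^2$ and $H=C+\lceil N/S\rceil$. The length is $O(N+x^2C)$. The failed threads, as singleton groups, have weights of norm at most $2e^{-x^2}\le x^{-30}$.

If $C>N$, treat each thread as a group and perform rounds $t=0,\dots,x^2-1$. Put $\Delta_t=\lceil32(2^{-t}C+x^2N)\rceil$. Round $t$ acts as follows on the threads that are neither scheduled nor removed.

1. Apply Lemma 4.5 with $s=1$, $w(\{i\})=e^{-t}$, $\delta=2e^{-t}$ and $\Delta=\Delta_t$. Since $N\le\Delta_t/(2x^2)$, all remaining transactions split into $K$ classes.
2. Ignore the conflicts between different classes and apply Stack with $D=\Delta_t$.
3. Replace each step by $K$ steps, one for each class. This makes the partial schedule valid.

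Finally, remove each leftover thread as a record by itself. The total length is $O(K\sum_t\Delta_t)=O(K(C+x^4N))$.

A thread removed in round $t$ has failed in $t$ calls of Stack. Condition on one round after another, using Lemma 4.2. This shows that the whole process is a removal procedure on singletons of weight 1. A record of $n$ threads from round $t$ has its pruning factor multiplied by $e^{-tn}$, and a leftover thread has factor $e^{-x^2}$.

The cost of round $t$ is thus the sum bounded in Lemma 4.5. By Lemma 4.4, the supports have weights of norm at most $(x^2+2)e^{-x^2}\le x^{-30}$. ∎

**Lemma 4.8 (improvement).** *Let $x$ be admissible and $L\ge C+N$. An $(L,x)$-scheduler yields a $(2^{20}L,2^x)$-scheduler.*

**Proof.** Run the given scheduler and keep its partial schedule. Let $\mathcal P$ be its family of failed groups, with weights $w$. We append a partial schedule for these groups, using four removal procedures.

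*Large groups.* Remove each group of more than $x^4$ threads as a record with factor 1. Since $2^x\ge2x$, the $2^x$-cost is at most $e^{-x^3/2}\|w\|_x\le e^{-x^2}$.

*Pruning and clustering.* Apply Lemma 4.5 with $s=x^4$, $\delta=x^{-30}$ and $\Delta=L/x^{10}$. Then apply Lemma 4.6.

Each cluster has at most $x^6$ threads. Run on that cluster alone, the given scheduler schedules all of it with probability at least $1-x^{-24}\ge1/2$. Repeat until it does, so that every cluster has a schedule of length at most $L$. If $L<x^{10}$, then $\Gamma<1$, the clusters do not conflict, and we run these schedules simultaneously. Assume from now on that $L\ge x^{10}$.

Let $U$ be the set of transactions with more than $\Delta$ neighbors in other clusters. Each cluster has at most $\Gamma/\Delta=\Delta/(2x^2)$ of them. Split $U$ into classes $1,\dots,K$ by Lemma 4.5, and put the other transactions in class 0.

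*Running the clusters together.* Form a timed window with one thread per cluster. We call its transactions *items*. Each step of a cluster's schedule gives, in order:

- one item of class 0 and duration 2, containing all class-0 transactions of that step;
- one item of duration $2K$ for each other transaction of that step, with that transaction's class.

Items of different clusters conflict if they have the same class and contain conflicting transactions.

An item of class 0 has load at most $2x^6\Delta=2L/x^4$. Any other item has load at most $2K\Delta\le2L/x^4$. A thread has total duration at most $2L+K\Delta/x^2\le3L$. So Lemma 4.3 applies with $S=x^4$ and $H=\lceil3L/x^4\rceil\ge2K$. Since $SH\le4L$, it gives a partial schedule of length at most $2^{19}L$.

Commit an item of class 0 at the odd step of its interval. Commit an item of class $j\ge1$ at the step of its interval that is congruent to $2j$ modulo $2K$. Different classes never share a step. Conflicting items have disjoint intervals, as do the items of one cluster, and no item contains a conflict. The order within each original thread is preserved. So the schedule is valid, and the total length is at most $L+2^{19}L$.

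*Failed clusters.* Remove each group of a failed cluster as a record by itself. Any $n$ groups lie in at least $n/x^2$ clusters. By Lemma 4.3, they are all removed with probability at most $e^{-x^2n}$. So this procedure has factors $e^{-x^2}$ and $x$-cost at most $e^{-x^2}$.

The unscheduled threads are exactly those in removed records. By Lemma 4.4, the supports have weights $w'$ with $\|w'\|_{2^x}\le4e^{-x^2}\le(2^x)^{-30}$. ∎

**Theorem 4.9 (makespan of Offline-Cluster).** *Given the conflict graph of a window and any $k\ge1$, one can compute in expected polynomial time priorities under which the greedy execution has makespan*
$$2^{O(k)}\bigl(C+N+\min\{C,N\}\log^{(k)}M\bigr).$$

**Proof.** We may assume $C<MN$ and $k\le\log^*M$.

*Length.* The initial $x$ of Algorithm 1 is admissible, because $k+1$ exponentiations take it to at least $M$. Also $x^4=O(k^4+\log^{(k)}M)$. After Lemma 4.7 and at most $k+1$ applications of Lemma 4.8, we have a scheduler of the stated length with $x\ge M$. It schedules all threads with probability at least $1-Mx^{-30}\ge1/2$.

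*Greedy execution.* We show by induction on $t$ that every transaction planned for step $t$ commits by step $t$. If it has not committed earlier, it is pending at step $t$, since all transactions with earlier plans have committed. Its pending neighbors all have later plans, so it beats them and commits.

*Running time.* Suppose first that uniform states can be sampled exactly. Lemma 4.8 is used only with $x<M$, and pruning examines only indices with $y_j<M$. So the work in each call, apart from recursion, is polynomial.

A call on $n$ threads makes recursive calls on at most $3n$ threads in total, in expectation. The recursion therefore costs a factor $O(3^k)$, which is polynomial in $M$.

Stop a run after eight times the bound on its expected time. It still succeeds with probability at least $3/8$. Now use Lemma 4.1(c) with a sufficiently small inverse-polynomial error. The success probability remains at least $1/4$, and we repeat until success. The validity and the length bound of a returned schedule do not depend on the accuracy of sampling. ∎

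**Corollary 1.** *Every window has a greedy schedule of length $2^{O(\log^*M)}(C+N)$. For fixed $k$, it has one of length $O(C+N)$ if $\max\{C/N,N/C\}\ge\log^{(k)}M$.*

When some thread has $N$ transactions, the optimum is at least $N$. This gives the following.

**Corollary 2 (competitive ratio of Offline-Cluster).** *Suppose that some thread has $N$ transactions. If $C=O(N)$, the ratio to the optimal makespan is $2^{O(\log^*M)}$ for $k=\log^*M$. If $k$ is fixed and $C\le N/\log^{(k)}M$, the ratio is $O(1)$.*

## 5 Online Algorithm

Algorithm Online-Restart knows $M$, $N$, the bound $C$ and the current step. It resolves a conflict by comparing the priorities of the two transactions.

As in [1], each transaction has high priority in one time frame. Here, however, the frames may be too short for all transactions to commit in them. The threads draw new delays at regular intervals, so a missed frame costs only one round. A thread falls far behind only if it is unlucky in many rounds.

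Put $\Lambda=\log(MN)$ and
$$\Phi=\Bigl\lceil\max\bigl\{16,\ 16C/N,\ \log\min\{C,N\},\ \sqrt{C\Lambda/N}\bigr\}\Bigr\rceil,\qquad h=\lceil16C/\Phi\rceil.$$
Then $h\le\min\{C,N\}\le2^\Phi$.

> **Algorithm 2: Online-Restart**
>
> Time is divided into rounds of $2h$ frames, and each frame has $\Phi$ steps. In every round, each thread $i$ acts as follows.
>
> 1. Choose a delay $R_i\in\{0,\dots,h-1\}$ and a rank $\pi_i\in\{1,\dots,\Phi\}$, uniformly and independently.
> 2. Take as its *segment* the next $h$ uncommitted transactions, or all of them if fewer remain. Assign the $j$-th to frame $R_i+j$.
> 3. If a transaction is pending at the start of its assigned frame, give it high priority during that frame. In all other cases it has low priority.
>
> High priority beats low priority. At equal priority, the lexicographically smaller pair $(\pi_i,i)$ wins.

### 5.1 Analysis of Online Algorithm

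**Lemma 5.1.** *Conditionally on any history before a round, a given thread commits its whole segment in that round with probability at least $1-2^{-\Phi}$.*

**Proof.** During a frame, the set of pending high-priority transactions can only shrink. Suppose that one of them, $v_0$, has not committed after $j$ steps of the frame. At step $j$ it was beaten by a high-priority neighbor, which had not committed after $j-1$ steps.

By induction, if $v_0$ misses its frame, there is a path $v_0,v_1,\dots,v_\Phi$ in the conflict graph whose members are all assigned to that frame and have strictly decreasing pairs $(\pi_i,i)$. In particular, they belong to distinct threads.

Fix $v_0$ and the delay of its thread. There are at most $C^\Phi$ candidate paths. For each, the other $\Phi$ transactions are all assigned to the frame of $v_0$ with probability at most $h^{-\Phi}$. Independently, their ranks are nonincreasing with probability $\binom{2\Phi-1}{\Phi}\Phi^{-\Phi}\le(4/\Phi)^\Phi$. So such a path exists with probability at most
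$$\Bigl(\frac{4C}{h\Phi}\Bigr)^\Phi\le4^{-\Phi}.$$

Except with probability $h4^{-\Phi}\le2^{-\Phi}$, no transaction of the segment starts such a path. Then, by induction along the segment, each of them is committed or pending when its frame begins, and is committed when it ends. ∎

**Theorem 5.2 (makespan of Online-Restart).** *With probability at least $1-\frac1{MN}$, Algorithm Online-Restart has makespan*
$$O\bigl(C+N\log\min\{C,N\}+\sqrt{CN\log M}+\log M\bigr).$$

**Proof.** Let $r=\max\{2\lceil N/h\rceil,\lceil8\Lambda/\Phi\rceil\}$. A thread that is unfinished after $r$ rounds has failed to commit its segment in at least $r/2$ of them. By Lemma 5.1, this has probability at most
$$2^r2^{-\Phi r/2}\le2^{-\Phi r/4}\le(MN)^{-2}.$$
So, with the stated probability, all threads finish within $2h\Phi r$ steps. Using $h\le N$ and $h\le16C/\Phi+1$, we get
$$2h\Phi r=O(N\Phi+C\Lambda/\Phi+\Lambda)=O\bigl(C+N\log\min\{C,N\}+\sqrt{CN\Lambda}+\Lambda\bigr).$$

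It remains to replace $\Lambda$ by $\log M$. We have $\Lambda\le\log M+\log N$ and $\log N\le N$. If $C\ge\sqrt N$, then $\sqrt{CN\log N}\le C+N\log N\le C+2N\log\min\{C,N\}$. Otherwise $\sqrt{CN\log N}=O(N)$. ∎

Since $\sqrt{CN\log M}\le C+N\log M$, this bound is always $O(C+N\log(MN))$.

## 6 Adaptive Algorithm

Let $\tau(C)$ be the bound of Theorem 5.2, including its constant. It is increasing in $C$.

Algorithm Adaptive-Restart works in epochs of lengths $1,2,4,\dots$. In the epoch of length $2^j$ it runs Online-Restart with the largest integer $C'\ge1$ such that $\tau(C')\le2^j$. If there is no such integer, it uses arbitrary priorities.

**Corollary 3 (makespan of Adaptive-Restart).** *Given $M$ and $N$ but not $C$, Algorithm Adaptive-Restart finishes within $4\tau(C)$ steps with probability at least $1-\frac1{MN}$.*

**Proof.** The first epoch with $2^j\ge\tau(C)$ uses a value $C'\ge C$ and ends by step $4\tau(C)$. Apply Theorem 5.2 to the transactions that remain at its start. ∎

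## 7 Lower Bound without Look-Ahead

In the windows below, a small set of threads passes through a sequence of shared objects. The scheduler would like one thread to get ahead of the others, but it cannot tell which thread is about to finish with the current object. Among many such sets, there is one on which it guesses wrongly every time.

**Theorem 7.1 (lower bound).** *Suppose that $32\max\{C/N,N/C\}\le\log M\le CN/2$. For every randomized scheduler without look-ahead, greedy or not, there is an $M\times N$ window of conflict degree at most $C$ on which the makespan is at least $\frac1{34}\sqrt{CN\log M}$ with probability at least $1-\exp(-M^{1/4})$. Every transaction in this window accesses a single object.*

**Proof.** Put
$$g^*=\sqrt{\frac{C\log M}{8N}},\qquad g=\lfloor g^*\rfloor,\qquad b=\Bigl\lfloor\frac C{3g}\Bigr\rfloor,\qquad q=\Bigl\lfloor\frac N{3b}\Bigr\rfloor.$$
The hypotheses give $g\ge g^*/2\ge\max\{1,C/N\}$, $g\le C/4$ and $g\le(\log M)/16$. Hence $b\ge C/(6g)$ and $3b\le N$. It follows that
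$$qb\ge N/6,\qquad gq\le2g^2N/C\le\tfrac14\log M.\tag{2}$$

*The random window.* Form $\lfloor M/g\rfloor\ge\sqrt M$ *teams* of $g$ threads. Each team has $q$ *stages*, and each stage of each team has its own object.

Independently for every team and stage, choose a uniform tuple $(n_1,\dots,n_g)$ of positive integers with sum $3g$. In that stage, the $i$-th thread of the team has $n_i$ *blocks* of $b$ transactions, all writing the stage's object. A thread goes through the stages in order.

Truncate each thread to $N$ transactions. Fill shorter threads, and threads in no team, with transactions on private objects. The conflict degree is less than $3gb\le C$.

*Tests.* Whenever a thread commits the last transaction of a block, we tell the scheduler whether that thread had a further block in the stage before truncation. These answers determine everything that a scheduler without look-ahead can see. Answers arising in the same step are revealed one at a time.

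Call the first $g$ answers of each stage *tests*. A test *passes* if there is a further block. We stop testing a team as soon as one of its tests fails.

Suppose that $j<g$ tests of a stage have passed and a further one occurs. All that has been revealed about the stage's tuple is a list of lower bounds with sum $g+j$. So the distribution of the other $r=2g-j$ blocks is uniform over the ways of writing $r$ as an ordered sum of $g$ nonnegative integers. Given the whole history, the test therefore passes with probability
$$\binom{r+g-2}{g-1}\Big/\binom{r+g-1}{g-1}=\frac r{r+g-1}\ge\frac12.$$

We may generate the answers as they are needed. Give each team $gq$ independent uniform numbers in $[0,1]$. Its $a$-th test passes if its $a$-th number is at most the conditional probability above. Draw all other answers from their conditional distributions, using separate randomness.

A team whose numbers are all at most $1/2$ passes all its tests. These events are independent across teams, and by (2) each has probability at least $M^{-1/4}$. So some team passes all its tests with probability at least $1-\exp(-M^{1/4})$.

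*The delay of such a team.* Before truncation, the average length of its threads is $3qb\le N$. So at least one of them must complete all $q$ stages. Let $t_a$ be the first step at which a thread of the team completes stage $a$, and put $t_0=0$.

All commits of stage $a$ occur after step $t_{a-1}$, at most one per step. Since the tests pass, at least $g$ blocks of the stage have been committed by step $t_a$. Thus $t_a-t_{a-1}\ge gb$, and by (2),
$$t_q\ge qgb\ge\frac{gN}6\ge\frac{g^*N}{12}\ge\frac1{34}\sqrt{CN\log M}.$$
Averaging over the random window gives a fixed window with the stated property. ∎

**Corollary 4 (optimality of Online-Restart).** *Suppose that $C<MN$, $\log M\le CN/2$ and $N(\log\min\{C,N\})^2\le C\log M$. Then the best worst-case makespan that a scheduler without look-ahead can achieve with probability at least $1/2$ is $\Theta(C+\sqrt{CN\log M})$. Online-Restart attains it.*

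**Proof.** Both $N\log\min\{C,N\}$ and $\log M$ are at most $\sqrt{CN\log M}$, so Theorem 5.2 gives the upper bound. Section 3 gives the lower bound $\Omega(C+N)$. If $\log M<32\max\{C/N,N/C\}$, then $\sqrt{CN\log M}=O(C+N)$, and this suffices. Otherwise Theorem 7.1 applies. ∎

## 8 Conclusions

For unit-time transactions, the overhead over $C+N$ depends on what the contention manager knows. With the whole conflict graph it is at most $2^{O(\log^*M)}$, and it is constant when $C$ and $N$ differ by at least a fixed iterated logarithm of $M$. Without look-ahead, for $C=N\ge\sqrt{2\log M}$, it is $\Omega(\sqrt{\log M})$ in the worst case. Renewing the random delays attains that order when also $N\le2^{\sqrt{\log M}}$.

Two gaps remain. We have not proved that every window has a schedule of length $O(C+N)$, because each application of Lemma 4.8 loses a constant factor. We also do not know whether the term $N\log\min\{C,N\}$ in Theorem 5.2 can be replaced by $O(N)$. Because of this term, our online bound only matches the offline bound of [1] when $C$, $N$ and $M$ are polynomially related.
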